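# Decidable Correctness and Undecidable Replacement Laws for Function-Free Logic Programs with Goals as Arguments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the logic language of Pettorossi and Proietti, goals can be passed as arguments and assigned to variables, but they cannot be inspected. We ask what can be decided when programs are function-free, so that goals are their only unbounded data.

Such programs can implement counters, and the existence of a successful derivation is undecidable. Nevertheless, we prove that for function-free programs and goals, safety, universal termination, and program equivalence are decidable and EXPTIME-complete. Thus the correctness of a transformation between function-free programs can always be checked.

In contrast, it cannot be checked whether a single goal replacement step is permitted. The replacement laws that justify such steps are not recursively enumerable, even for goals containing no terms and no atoms. Hence no effective list of these laws is complete.

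## 1 Introduction

The unfold/fold method derives programs by small steps, each an instance of a fixed rule (Burstall and Darlington 1977; Tamaki and Sato 1984). Pettorossi and Proietti (2003) adapted it to a logic language with goal variables and goal arguments.

The characteristic feature of their language is a restricted equality between goals. The goal $g_1=g_2$ can be evaluated only if $g_1$ is an unbound goal variable that does not occur in $g_2$. Otherwise the computation *gets stuck*, as it also does when an unbound goal variable is called. A goal that cannot get stuck is *safe*.

Two decision problems arise when such programs are transformed. The first is whether the derived program is correct. The second is whether a given step is permitted. A goal may be replaced by another only under a *replacement law*, which says that in every context the new goal gives the same outcome with a proof that is no deeper. Pettorossi and Proietti list a number of laws that hold in all programs, and one may ask whether their list can be completed.

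Following the rules does not by itself settle the first problem.

**Example 1.** Let $G$ and $H$ be goal variables, and consider the program

$$p\leftarrow (G=q)\wedge G\wedge G\qquad\qquad q\leftarrow H=\mathit{true}$$

The goal $p$ succeeds, because each call of $q$ has its own copy of $H$. Unfolding $q$ in the first clause gives

$$p\leftarrow (G=(H=\mathit{true}))\wedge G\wedge G$$

Now the second call of $G$ reaches $\mathit{true}=\mathit{true}$ and gets stuck. So the correctness and safety theorems of Pettorossi and Proietti (2003) need a further hypothesis. We use their definitions, but none of their theorems. □

We study both problems for *function-free* programs, whose terms are variables and constants. As in Prolog, we treat goals in argument positions as syntactic trees (see Section 3). We prove that:

(i) safety, termination, and success of function-free goals, and refinement and equivalence of function-free programs, are EXPTIME-complete (Theorems 1 and 2), although the existence of a successful derivation is undecidable (Proposition 1); and

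(ii) the replacement laws are not recursively enumerable, even between goals built from goal variables, $\mathit{false}$, $\wedge$, $\vee$, and goal equality. This holds both for the laws of one program with a single clause and for the laws valid in all programs (Theorem 3 and Corollary 1).

Section 2 presents two examples, and Section 3 recalls the language. In Section 4 we show that, for the questions in (i), no stored goal needs to be evaluated more than four times. Sections 5 and 6 contain the main results, and Section 7 discusses related work. The proofs of the lemmata and theorems are in the Appendix.

## 2 Motivating Examples

Our first example shows that function-free programs with goal arguments are not finite-state systems.

**Example 2.** We represent a counter by two goals

$$D:\ (H_k=\mathit{true})\vee\dots\vee(H_1=\mathit{true})\vee\mathit{false}\qquad\qquad Z:\ H_k\wedge\dots\wedge H_1\wedge\mathit{true}$$

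Its value is the number of variables $H_i$ that are still unbound. A call of $D$ can be completed iff the value is positive, and each way of completing it subtracts one. A call of $Z$ can be completed iff the value is zero.

Given a two-counter machine, we introduce a predicate $p_l$ for each instruction $l$. An instruction that increments the first counter and jumps to $l'$ becomes

$$p_l(D,Z,D',Z')\leftarrow p_{l'}((H=\mathit{true})\vee D,\ H\wedge Z,\ D',Z')$$

An instruction that jumps to $l'$ if the first counter is zero, and otherwise decrements it and jumps to $l''$, becomes

$$p_l(D,Z,D',Z')\leftarrow (Z\wedge p_{l'}(D,Z,D',Z'))\vee(D\wedge p_{l''}(D,Z,D',Z'))$$

The second counter is treated in the same way, and the halting instruction has body $\mathit{true}$. A derivation from $p_0(\mathit{false},\mathit{true},\mathit{false},\mathit{true})$ follows the machine until it fails or gets stuck, and the correct choices can always be made. So some derivation is successful iff the machine halts. □

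Since halting of two-counter machines is undecidable (Minsky 1967), we obtain the following.

**Proposition 1.** *It is undecidable whether a goal has a successful derivation, even for programs and goals without terms.*

The counter works because each call of $D$ binds a different variable. But a second call can always repeat the choices of the first, and then it gets stuck. This observation is the starting point of our decision procedure.

The next example is the starting point of the undecidability proof. We write $g^x$ for the conjunction of $x$ copies of $g$, with $g^0=\mathit{true}$.

**Example 3.** Take the program $\mathit{tick}\leftarrow\mathit{true}$, and place the goal $(Y=(X\wedge X))\wedge K$, whose variables are all goal variables, in the context

$$(X=\mathit{tick}^x)\wedge(K=Y^y)\wedge[\_]$$

The resulting proof has depth $2xy$. Thus a comparison of depths in all contexts is a statement about products of arbitrary natural numbers. □

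## 3 The Language and Its Operational Semantics

Terms $t$ are built from individual variables and function symbols. An argument $u$ is a term or a goal. Goals are given by

$$g::=G\mid \mathit{true}\mid\mathit{false}\mid t_1=t_2\mid g_1=g_2\mid p(u_1,\dots,u_m)\mid g_1\wedge g_2\mid g_1\vee g_2$$

where $G$ is a goal variable. A program has one clause $p(V_1,\dots,V_m)\leftarrow g$ for each of its predicates, with distinct variables $V_i$. Each argument position is typed as a term or as a goal. A goal is *ordinary* if it has no goal variables, goal arguments, or goal equalities.

The *deduction tree* of a goal is built by selecting the leftmost conjunct.

- An atom is replaced by the instantiated body of its clause, renamed apart.
- A disjunction gives two branches, $\mathit{true}$ is removed, and $\mathit{false}$ fails.
- A term equality is solved by unification, or fails.
- An equality $G=g$ with $G\notin\mathit{vars}(g)$ is removed, and $g$ is substituted for $G$.
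- Any other goal equality, and any goal variable, is *stuck*.

Pettorossi and Proietti identify $\mathit{true}\wedge g$ and $\mathit{false}\vee g$ with $g$. We use such identities only to evaluate goals, and not to simplify arguments. In particular, as in Prolog, $\mathit{true}\wedge G$ on the left of an equality is not a variable.

A goal is *safe* if its tree has no stuck leaf. It *terminates* if, in addition, the tree is finite. A terminating goal *succeeds* if some branch is successful, and *fails* otherwise. Its *depth* is the largest number of atom replacements on a branch.

For programs over the same predicates, $P_2$ *refines* $P_1$, written $P_1\sqsubseteq P_2$, if every ordinary goal that terminates in $P_1$ terminates in $P_2$ with equally general answers. This means that each computed instance of the goal in either program is an instance of a computed instance in the other. We write $P_1\equiv P_2$ for refinement in both directions. These two relations define weak and strong correctness of a transformation.

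**Definition 1 (Replacement Laws).** We write $P\vdash\forall(g_1\longrightarrow g_2)$ if, for every goal context $C[\_]$, whenever $C[g_1]$ succeeds (fails) in $P$, so does $C[g_2]$.

The *weak law* $P\vdash\forall(g_1\overset{\geqslant}{\longrightarrow}g_2)$ requires in addition that the depth of $C[g_2]$ then be at most that of $C[g_1]$. The *strong law* consists of the weak law together with $P\vdash\forall(g_2\longrightarrow g_1)$.

The original definition also allows some variables to be hidden from the context. We need only the case in which none is hidden.

## 4 Runs and Plans

The results of this section hold for all programs, with or without function symbols. We first restate the semantics so that equalities are stored instead of being applied.

A *store* is a finite collection of equalities. A stored goal equality $G=v$ is an *alias* if $v$ is a variable, and a *binding* otherwise. The aliases partition the goal variables into *alias classes*. We associate two graphs with a store.

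- The undirected multigraph $\Gamma$ has as vertices the goal variables and one extra vertex $\star$. It has an edge between $G$ and $H$ for each alias $G=H$, and an edge between $G$ and $\star$ for each binding of $G$. A variable is *bound* if it is connected to $\star$.
- The *dependency graph* has arcs in both directions for each alias. It also has a *binding arc* $G\to H$ for each binding $G=v$ and each goal variable $H$ of $v$. We write $\rightsquigarrow$ for reachability in this graph, including paths of length zero.

A goal is *blocked* if it is an unbound variable, or if it is a goal equality $u=v$ for which one of the following holds: $u$ is not a variable; $u$ is bound; or $H\rightsquigarrow u$ for some variable $H$ of $v$.

If only equalities that are not blocked are added to the empty store, two invariants hold:

- $\Gamma$ is a forest;
- no cycle of the dependency graph contains a binding arc.

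Indeed, the left side $G$ of a new equality reaches only its own alias class, and no variable on the right side reaches $G$. In particular, the alias class of a bound variable has exactly one binding. We call it the *closure* of the variable.

A *state* consists of a stack of goals and a store. A *step* acts on the top goal, provided that this goal is neither blocked nor $\mathit{false}$.

- The goal $\mathit{true}$ is popped. A conjunction is replaced by its two conjuncts, and a disjunction by one of its disjuncts.
- An atom $p(u_1,\dots,u_m)$ is replaced by its *expansion* $V_1=u_1\wedge\dots\wedge V_m=u_m\wedge g$, where $p(V_1,\dots,V_m)\leftarrow g$ is its clause, renamed apart. This is an *atom step*.
- An equality is popped and stored, provided that the stored term equalities remain unifiable.
- A goal variable is replaced by the right side of its closure. This is a *call*.

A *derivation* of $g$ is a finite or infinite sequence of steps starting from the stack $g$ and the empty store. It is *successful* if it ends with an empty stack, and *stuck* if it ends with a blocked goal on top.

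The store is just the triangular form of the substitution computed in Section 3. In particular, the value of an unbound variable $G$ occurs in the value of $H$ iff $H\rightsquigarrow G$. The equalities that pass parameters always go through. So derivations follow the branches of the deduction tree, with finitely many steps for each node and with one atom step for each atom replacement.

**Definition 2 (Evaluations).** A call starts an *evaluation* of its closure. The evaluation consists of the subsequent steps, up to the moment when the right side of the closure, and everything it has been rewritten to, have left the stack. It is *complete* if that moment is reached.

The variables that exist when an evaluation starts, and $\star$, are *old* for it. The variables it creates are *new*. A complete evaluation is *pure* if no path formed by the edges it adds to $\Gamma$ joins two distinct old vertices.

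**Definition 3 (Runs).** A *run* is defined like a derivation, but has one more kind of step. A *skip* pops a bound variable whose closure already has a complete evaluation. A run is *lean* if every closure has at most four evaluations in it.

**Lemma 1.** *The following hold in every run.*

*(a) Let $\alpha$ be an evaluation of the closure of $G$, and suppose that $H\rightsquigarrow G$ when $\alpha$ starts. Then no further evaluation of the closure of $H$ starts within $\alpha$.*

*(b) Let $\alpha$ be a complete evaluation, and suppose that a variable with the same closure is later on top of the stack. Then we can call this variable and* replay *the steps of $\alpha$, with fresh copies of its new variables, until the run is stuck or the copy is complete. In the latter case, $\alpha$ and its copy are pure. Every unifier of the term equalities of $\alpha$ extends to their copies.*

*(c) Let $\alpha$ be pure, and let $W$ be the set of vertices that are not new in $\alpha$. Later steps mention only goal variables in $W$, and no simple path of $\Gamma$ between vertices of $W$ uses an edge of $\alpha$. Removing the equalities of $\alpha$ from any later store changes neither the closures of the variables in $W$ nor the relation $\rightsquigarrow$ between them.*

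By Point (c), a pure evaluation has no influence on which later goals are blocked. This gives the next two lemmata.

**Lemma 2.** *If $g$ has a stuck run, then $g$ is not safe.*

**Lemma 3.** *If $g$ is not safe, it has a stuck lean run. If $g$ is safe and has a successful (infinite) derivation, it has a successful (infinite) lean run.*

We now represent runs by trees. An evaluation is attached to the binding that created its closure, rather than to the call that started it. In this way each variable is confined to a connected part of the tree.

**Definition 4 (Plans).** A *plan* for $g$ is a finite tree labelled by goals, with $g$ at the root. Each node has a *status*, open or closed. A node is either a *tip*, which is an open leaf with any label, or a *step node* of one of the following forms.

1. A closed leaf labelled by $\mathit{true}$, a term equality, or an alias.
2. A conjunction $g_1\wedge g_2$. Either it has a closed child $g_1$ and a child $g_2$ of its own status, or it is open and has just one open child $g_1$.
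3. A disjunction or an atom. It has one child, of its own status, labelled by a disjunct or by the expansion, respectively. The variables introduced by an expansion occur only in the subtree of that child.
4. A closed node labelled by a binding $G=v$. It has any number of children labelled $v$, of either status.
5. A *call node*, that is, a leaf labelled by a goal variable and carrying a positive integer.

The *store* of the plan consists of the equalities at its step nodes. We require the following.

(P1) The term equalities of the store are unifiable.

(P2) No alias class has two bindings. For each call node with variable $G$ and number $i$, the class of $G$ has a binding whose $i$-th child exists and has the status of the call node. This child is the *target* of the call node.

(P3) The *control graph* is acyclic. Its arcs lead from nodes of forms 2 and 3 to their children, and from call nodes to their targets.

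A plan is *tight* if all its nodes are reachable from the root in the control graph. It is *lean* if it is tight and every binding has at most four children. Its *unravelling* is the finite ordered tree of the paths from the root in the control graph.

A plan need not respect the order of assignments and calls. The next lemma shows that this does no harm: a plan can be followed unless the goal gets stuck on the way.

**Lemma 4.**

*(a) Every finite run of $g$ yields a tight plan, with one step node for each step and one child of a binding for each of its evaluations. If the run is successful, the root is closed. If the run is stuck, the tip is blocked by the store of the plan.*

*(b) If $g$ is safe, then for every plan for $g$ there is a derivation whose steps are the step nodes of the unravelling. It is successful if the root is closed.*

*(c) If a tight plan for $g$ has a tip that is blocked by its store, then $g$ is not safe.*

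## 5 Deciding Safety, Termination, and Correctness

Let $P$ and $g$ be function-free and of total size $n$. Let $w\geq1$ bound the number of variables in $g$ and in each clause.

**Lemma 5.** *Up to renaming, the lean plans for $g$ can be encoded as trees over a finite ranked alphabet. For each of the following sets, a nondeterministic tree automaton accepting it can be built in time $n^{O(w)}2^{O(w^2)}$: all lean plans, those with a closed root, and those with a blocked tip.*

By Lemmata 3 and 4, safety and success become emptiness problems for these automata, and termination becomes a finiteness problem.

**Theorem 1 (Safety and Termination).** *For function-free programs and goals, each of the following problems is EXPTIME-complete: whether the goal is safe, whether it terminates, whether it succeeds, and whether it fails. They are EXPTIME-hard even without terms. They are solvable in polynomial time when $w$ is bounded.*

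The definition of refinement quantifies over infinitely many goals, but only exponentially many need to be examined.

**Theorem 2 (Correctness).** *In the function-free language with infinitely many constants, deciding $P_1\sqsubseteq P_2$ and deciding $P_1\equiv P_2$ are EXPTIME-complete.*

## 6 Undecidability of the Replacement Laws

We use the following form of the unsolvability of Hilbert's tenth problem (Matiyasevich 1993). A *system* is a finite set of equations in unknowns $y_1,\dots,y_n$. Each equation is either linear with natural coefficients on both sides, or of the form $y_iy_j=y_l$, and at least one is of the latter form. Solvability of systems in positive integers is undecidable. Since the solvable systems can be enumerated, the unsolvable ones cannot.

Example 3 suggests expressing arithmetic by depths. Depths of goals and numbers of calls will play different roles, so we need expressions that are linear in each. A *form* is an expression

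$$F(x,y)=\sum_{i=0}^m\sum_{j=0}^n a_{ij}\,x_iy_j$$

with natural coefficients, where $y_0$ stands for $1$.

**Lemma 6.** *From a system one can compute forms $F_0,F_1,\dots,F_k$, with $m\geq1$ and all coefficients positive, such that the system is solvable in positive integers iff there are natural numbers $x,y$ with*

$$F_e(x,y)<F_0(x,y)\quad\text{for all } e=1,\dots,k.$$

*These inequalities imply $x_0>0$.*

Let $a^e_{ij}$ be the coefficients of $F_e$. We take goal variables $X_0,\dots,X_m$, $Y_1,\dots,Y_n$, and $K$. For $e=0,\dots,k$ and $j=0,\dots,n$ we define

$$b_{e,j}\ :\ X_0^{a^e_{0j}}\wedge\dots\wedge X_m^{a^e_{mj}}$$

$$h_e\ :\ (Y_1=b_{e,1})\wedge\dots\wedge(Y_n=b_{e,n})\wedge b_{e,0}\wedge K$$

If $X_i$ has depth $x_i$, and $K$ consists of $y_j$ calls of each $Y_j$, then $h_e$ has depth $F_e(x,y)$. The two sides of our law are

$$g_1\ :\ (h_0\wedge X_0^2\wedge\mathit{false})\ \vee\ \bigvee_{e=1}^k\,(h_e\wedge X_0^3\wedge\mathit{false})$$

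$$g_2\ :\ g_1\vee(h_0\wedge X_0^3\wedge\mathit{false})$$

A law must hold in all contexts, and most contexts do not look like numerals. They may be nondeterministic, bind variables, or fail in the middle of a call. The first disjunct of $g_1$ accounts for the derivations that stop early. Plans allow us to handle all the others.

**Theorem 3 (Replacement Laws).** *Let $g_1$ and $g_2$ be obtained from a system as above.*

*(1) In every program and every context, $C[g_1]$ is safe iff $C[g_2]$ is safe, and likewise for success and for failure.*

*(2) If the system has no solution in positive integers, then in every program and every context, $C[g_1]$ and $C[g_2]$ have the same depth whenever they terminate.*

*(3) If the system has a solution in positive integers, then the weak law $P\vdash\forall(g_1\overset{\geqslant}{\longrightarrow}g_2)$ is false for every program $P$ containing the clause $\mathit{tick}\leftarrow\mathit{true}$.*

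**Corollary 1.** *Consider goals built from goal variables, $\mathit{false}$, $\wedge$, $\vee$, and goal equality. The weak laws between such goals that hold in the program $\{\mathit{tick}\leftarrow\mathit{true}\}$ are not recursively enumerable. Neither are those that hold in all programs. The same is true of strong laws.*

*Proof.* By Theorem 3, the pair $(g_1,g_2)$ belongs to any one of these four sets iff the system is unsolvable. □

By Point (1), the replacements considered here never change safety, success, or failure. The undecidability comes entirely from the condition on depth.

## 7 Final Remarks and Related Work

For function-free programs, the correctness of a whole transformation is decidable, while the side condition of a single goal replacement is not. Moreover, no sound proof system with checkable proofs derives all replacement laws, so every effective extension of the list of Pettorossi and Proietti (2003) is incomplete.

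Ordinary Datalog is EXPTIME-complete (Dantsin et al. 2001), so our lower bounds are the expected ones. The new part of Theorems 1 and 2 is the upper bound. The closest result we know is due to Charalambidis, Nomikos, and Rondogiannis (2019), who determine the expressive power of higher-order Datalog at every order. Their language allows only individual variables to be local to a clause body, and only individuals to be equated. It therefore lacks the creation and assignment of goal variables used in Example 2, and it has no stuck derivations.

Goal variables resemble higher-order references that can be assigned once. Kobayashi (2025) shows that reachability is undecidable for several extensions of finitary PCF with effects, and he obtains a decidable fragment with references by means of a type system. Theorem 1 needs no such discipline: the programs may be unsafe, and may create and share arbitrarily many variables. Proposition 1 shows that here decidability depends on which outcome is observed.

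The use of automata on Datalog proof trees goes back to Cosmadakis et al. (1988), and the summaries in Lemma 5 are the standard ones for graphs of bounded treewidth (Courcelle 1990). Skips are reminiscent of call-by-need evaluation. Our contribution is Lemmata 1–4, which make these techniques applicable although a stored goal can be called arbitrarily often with different effects.

Weak laws are improvements in the sense of Sands (1996), for which Ghica (2005) gave a game model in an Algol-like language. Ioannidis and Ramakrishnan (1995) used Hilbert's tenth problem for another quantitative comparison, the containment of unions of conjunctive queries under bag semantics. The goals $Y^y$ play the role of Church numerals, although the language has no abstraction.

We have not settled whether the relation $\longrightarrow$, which ignores depth, is decidable for function-free programs. We also leave open the decidability of the weak laws whose two sides contain no goal equalities.

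## Appendix

This Appendix contains the proofs of Lemmata 1–6, followed by those of Theorems 1–3.

**Proof of Lemma 1.** (a) Let $G'=v$ be the closure of $G$. Let $S$ consist of the goal variables reachable from those of $v$ when $\alpha$ starts, together with the new goal variables of $\alpha$.

By induction on the steps of $\alpha$, every goal variable in a goal handled by $\alpha$ is in $S$, and no dependency arc leaves $S$. So every closure evaluated within $\alpha$ has its alias class in $S$. But $H\notin S$. Otherwise, when $\alpha$ starts, $H\rightsquigarrow G\rightsquigarrow G'$ would extend to a cycle through a binding arc of $G'=v$.

(b) Let $\varphi$ fix everything that is old for $\alpha$ and map the new variables injectively to fresh ones. We show by induction that the replay can handle the $\varphi$-image of each goal handled by $\alpha$, unless it is blocked.

For term equalities, extend a unifier by giving $\varphi(X)$ the value of $X$.

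For a call or a skip in $\alpha$, consider the path in $\Gamma$ from its variable to $\star$. It consists of edges older than $\alpha$ and of earlier edges of $\alpha$. Its image is therefore a path in the current forest, and the replay finds the image of the same closure. A skip remains legal: either its closure is older than $\alpha$, or the complete evaluation that justified it has already been copied. The other steps are immediate.

Suppose that the copy is complete. If a path of edges of $\alpha$ joined two distinct old vertices, its image would be a second path between them. This is impossible in a forest, so $\alpha$ is pure. The edges of the copy meet only fresh variables and vertices that are old for $\alpha$, so the copy is pure as well.

(c) We argue by induction on the later steps. When $\alpha$ ends, its new variables do not occur on the stack, and they occur only in equalities of $\alpha$.

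Consider a simple path between vertices of $W$. A maximal nonempty stretch of edges of $\alpha$ in it would join two distinct old vertices, contrary to purity. So the path avoids these edges. In particular, the closure of a variable in $W$ does not belong to $\alpha$, and calling it puts only variables of $W$ on the stack. This maintains the induction.

Finally, a dependency path from $W$ can enter the arcs of $\alpha$ only at an old variable $H$. The component of $H$ formed by the edges of $\alpha$ contains no other old vertex. Hence it does not contain $\star$, and it has no binding. The path can thus return to $W$ only at $H$, and the detour can be removed. □

**Proof of Lemma 2.** We use induction on the number of skips in the stuck run. If there are none, the run is a stuck derivation.

Otherwise, replace the first skip by a call and a replay of an earlier complete evaluation, which contains no skips. If the replay gets stuck, we have a stuck derivation. If not, it is pure by Lemma 1(b). By Lemma 1(b,c), all remaining steps are still possible and the final goal is still blocked. The remaining skips are legal because no evaluation has been removed. We have obtained a stuck run with one skip fewer. □

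**Proof of Lemma 3.** Take a derivation $\delta$ that is stuck, successful, or infinite, and examine its calls from left to right. Replace the current call and its evaluation by a skip whenever this evaluation is pure and the closure has an earlier complete evaluation. No skips follow the current position, so by Lemma 1(c) the result is again a run.

We obtain, in the limit if necessary, a run $\rho$ that is stuck, successful, or infinite according as $\delta$ is. An impure evaluation remains impure in this process, since by Lemma 1(c) the path witnessing its impurity avoids the deleted edges.

If no closure has three evaluations in $\rho$, then $\rho$ is lean and we are done.

Otherwise, cut $\rho$ just before the first call that starts a third evaluation of some closure. By Lemma 1(a), the two earlier evaluations of this closure are disjoint and complete. The second is impure, since it was not replaced. By Lemma 1(b), replaying it produces a stuck run.

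Every closure has at most two evaluations before the cut, and the replay adds at most two. So this stuck run is lean. By Lemma 2, this case cannot occur when $g$ is safe. □

**Proof of Lemma 4.** (a) Take a node for each goal occurrence that reaches the top of the stack. It is closed if the occurrence and everything it is rewritten to leave the stack. The final top goal, if any, is the tip. Attach each evaluation to the binding that it evaluates. The target of a call is the evaluation it starts, and the target of a skip is an earlier complete evaluation.

The store of the plan is the final store of the run, so (P1) and (P2) hold. Without the arcs from skips, the control graph is a tree containing all nodes, which the run traverses in preorder. Every arc, including those from skips, leads to a node that is earlier in the postorder of this tree. This proves (P3) and tightness.

For the other two points, observe that closed nodes have only closed successors in the control graph. An open step node has exactly one open successor, which is its last. So the open nodes reachable from the root, if any, form one path ending in a tip.

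(b) Traverse the unravelling in preorder, choosing disjuncts as the plan does and taking fresh variables at each atom step. Map each variable of the derivation to the plan variable of which it is a copy. We claim that the top goal is always mapped to the label of the current node.

Stored equalities are mapped to equalities of the plan. By (P1), a unifier of the plan's term equalities therefore gives a unifier of the stored ones. No goal is blocked, since $g$ is safe. At a call, the closure and the aliases leading to it are mapped to a binding and to aliases of the plan. By (P2), this binding is the parent of the target, which proves the claim in this case. The other cases are immediate.

The traversal ends at the tip or, if the root is closed, with an empty stack.

(c) Execute the nodes in the order of a left-to-right depth-first search of the control graph. Treat a call node whose target has already been visited as a skip. By tightness and the observation above, all step nodes are visited before the tip. We check that this is a run for as long as no goal is blocked.

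Term equalities go through by (P1). At a call node that is not blocked, the closure has been executed, and by (P2) it is the parent of the target. Hence every node is executed after its parent in the plan, and the variables introduced by an expansion are fresh at that time. A target that has already been visited is closed, and by (P3) its search has finished. So the skip is legal.

Either the run gets stuck on the way, or it reaches the tip with exactly the store of the plan and is stuck there. Lemma 2 concludes the proof. □

**Proof of Lemma 5.** No substitutions are applied in a plan. So every label is a variant of a subgoal of $g$, of a clause body, or of the expansion of an atom occurring in these. There are polynomially many such goals, each with at most $2w$ variables.

The symbol at a node records the label up to renaming, the status, and the form of the node. It also records the chosen disjunct, the call number, or the number of children, as appropriate. The symbols determine which variables a node shares with its children. The nodes containing a given variable form a connected subtree, and the conditions on forms and statuses are local.

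*Terms and aliases.* Function-free equalities are unifiable iff they have a solution in the constants of $P$ and $g$, with one constant added if there are none. For (P1), the automaton guesses a value for each individual variable of the current label.

Working bottom-up, it also records which goal variables of the current label are joined by aliases in the subtree, and which of these classes have a binding there. It rejects if a class acquires two bindings. By marking the relevant class, it can also determine whether a given variable of the tip is bound.

*Reachability.* Consider a directed graph in which $O(w)$ vertices are associated with each node of the plan. Suppose that each vertex is associated with a connected set of nodes, and that the arcs are determined locally by a node and its children. Two kinds of property of such a graph can be checked with $2^{O(w^2)}$ states.

(A) *No cycle passes through a designated vertex.* For each pair of vertices of the current node, record whether the arcs of the subtree give a path between them, and whether they give one through a designated vertex. This information composes, and a forbidden cycle is detected as soon as all its arcs have been seen.

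(B) *Every vertex of $S$ is reachable from $S'$*, where $S$ and $S'$ are determined by the symbols. Guess a set $R\supseteq S$ and, for each vertex of $R\setminus S'$, an incoming arc from $R$. Two bits per vertex record membership in $R$ and whether its arc has been seen. Check by (A) that the guessed arcs have no cycle. By reversing arcs, we can likewise check that every vertex of $S$ reaches $S'$.

Apply this to the graph whose vertices are the nodes of the plan and the triples $(G,i,s)$, where $G$ is a goal variable, $1\le i\le4$, and $s$ is a status. It has the following arcs:

- from nodes of forms 2 and 3 to their children;
- from a call node with variable $G$, number $i$, and status $s$ to $(G,i,s)$;
- in both directions between $(G,i,s)$ and $(H,i,s)$, for each alias $G=H$;
- from $(G,i,s)$ to the $i$-th child of a binding of $G$, if this child has status $s$.

The rest of (P2) says that every call node reaches a child of a binding. Condition (P3) says that no cycle passes through a node of the plan. Tightness says that every node is reachable from the root. These are instances of (A) and (B). The occurrence condition for a blocked tip is an instance of (B) in the dependency graph.

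The product automaton has $n^{O(w)}2^{O(w^2)}$ states. Since the rank is at most four, its transitions can be listed within the stated time. □

**Proof of Lemma 6.** Besides $x_0$, we use two unknowns $x',x''$ for each product equation. Form the following strict inequalities.

- For each $j\geq1$: $\ 0<x_0y_j$.
- For each linear equation $\ell=\ell'$: $\ x_0\ell<x_0(\ell'+1)$ and $x_0\ell'<x_0(\ell+1)$.
- For each equation $y_iy_j=y_l$:

$$x'<x_0y_i<x'',\qquad x_0y_l<x'y_j+x_0,\qquad x''y_j<x_0y_l+x_0.$$

Suppose that natural numbers satisfy them. Then $x_0$ and all $y_j$ are positive, and the linear equations hold. For a product equation we get $y_l<y_iy_j+1$ and $y_iy_j<y_l+1$, so it holds too.

Conversely, given a positive solution of the system, choose $x_0>\max_j y_j$, $x'=x_0y_i-1$, and $x''=x_0y_i+1$. All the inequalities are then satisfied.

Write the inequalities as $A_e<B_e$ for $e=1,\dots,k$, where $A_e$ and $B_e$ are forms. It suffices to put

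$$F_0=\sum_{i,j}x_iy_j+\sum_e B_e,\qquad F_e=F_0-B_e+A_e.\qquad\square$$

**Proof of Theorem 1.** By Lemma 3 and Lemma 4(a,c), $g$ is unsafe iff some lean plan has a blocked tip.

Suppose that $g$ is safe. If it has an infinite derivation, then it has an infinite lean run, whose prefixes give lean plans of unbounded size. Conversely, by Lemma 4(b), lean plans of unbounded size give derivations of unbounded length, and hence an infinite derivation by König's lemma. So $g$ terminates iff it has finitely many lean plans up to renaming. By the same lemmata, $g$ has a successful derivation iff some lean plan has a closed root.

Emptiness and finiteness for tree automata are decidable in polynomial time (Comon et al. 2007). The upper bounds follow from Lemma 5.

For the lower bounds, we use the equality of EXPTIME and alternating polynomial space (Chandra et al. 1981). Take an alternating polynomial-space machine whose computations all halt, with two successors for each non-final configuration.

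Encode a configuration by polynomially many bits. The bits of its two successors are given by Boolean formulas of polynomial size. So are the properties of being accepting, non-final existential, and non-final universal.

Represent each bit by two goal arguments, one succeeding when the bit is 1 and the other when it is 0. The formulas and their negations then become goals built with $\wedge$ and $\vee$. Denote the successor tuples by $s_1,s_2$ and the three properties by $\mathit{yes},\mathit{ex},\mathit{all}$, and define

$$\mathit{acc}(\bar B)\leftarrow \mathit{yes}\vee\big(\mathit{ex}\wedge(\mathit{acc}(s_1)\vee \mathit{acc}(s_2))\big)\vee\big(\mathit{all}\wedge \mathit{acc}(s_1)\wedge \mathit{acc}(s_2)\big)$$

Let $a$ be the atom for the initial configuration. It terminates, and it succeeds iff the machine accepts. Moreover, the machine rejects iff $a\wedge G$ is safe. After adding the clause $\mathit{loop}\leftarrow\mathit{loop}$, it rejects iff $a\wedge\mathit{loop}$ terminates. Since EXPTIME is closed under complement, all four problems are hard. □

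**Proof of Theorem 2.** We claim that $P_1\sqsubseteq P_2$ iff every ground ordinary atom that succeeds (fails) in $P_1$ also succeeds (fails) in $P_2$. Necessity is clear.

For sufficiency, the condition extends to all ground ordinary goals by structural induction. Indeed, a ground disjunction terminates iff both disjuncts do. A ground conjunction terminates iff its first conjunct fails, or the first succeeds and the second terminates. In both cases the outcome is determined by those of the parts.

Now let $g$ be any ordinary goal. The derivations of a ground instance $g\vartheta$ correspond to the derivations of $g$ whose term equalities have a solution extending $\vartheta$. The term equalities of every derivation, even an infinite one, have a solution in constants, because the equivalence relation they generate has at most one constant in each class.

Hence $g$ terminates iff all its ground instances terminate. In that case, the instances that succeed are exactly the ground instances of its answers. So if $g$ terminates in $P_1$, it terminates in $P_2$, and the two sets of answers have the same ground instances. Replacing the variables of an answer by distinct fresh constants shows that the two sets are equally general. This proves the claim.

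Up to renaming the constants that occur in neither program, there are exponentially many ground atoms. The upper bound thus follows from Theorem 1.

For hardness, extend the program for $\mathit{acc}$ by $\mathit{main}\leftarrow a$ to get $P_1$, and by $\mathit{main}\leftarrow\mathit{true}$ to get $P_2$. Ordinary goals cannot mention $\mathit{acc}$. So each of $P_1\sqsubseteq P_2$ and $P_1\equiv P_2$ holds iff the machine accepts. □

**Proof of Theorem 3.** We first eliminate the context. The goals $g_1$ and $g_2$ have the same variables, and neither is a variable. So the deduction trees of $C[g_1]$ and $C[g_2]$ agree, except for the contents of the copies of the hole, down to the nodes where such a copy is selected.

At these nodes the selected goals are $g_1\vartheta$ and $g_2\vartheta$ for the same $\vartheta$. Indeed, the value of one of their variables cannot contain a copy of the hole, since every copy properly contains that value. Neither selected goal has a successful derivation, so the conjuncts after it are irrelevant.

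For (1) and (2) it therefore suffices to compare $d\wedge g_1$ and $d\wedge g_2$, where $d$ is a conjunction of equalities assigning to the variables their values under $\vartheta$, renamed apart. Executing $d$ involves no calls and no atom steps. Put

$$r^-:\ d\wedge h_0\wedge X_0^2\wedge\mathit{false},\qquad r_e:\ d\wedge h_e\wedge X_0^3\wedge\mathit{false}\quad(e=0,\dots,k).$$

Up to steps on connectives, the derivations of $d\wedge g_1$ are those of $r^-,r_1,\dots,r_k$. The goal $d\wedge g_2$ has in addition those of $r_0$.

(1) Suppose that $r^-$ is safe. We show that a stuck or infinite derivation $\delta$ of $r_0$ gives one of the same kind for $r^-$. This is immediate if $\delta$ does not complete the second of the three final calls of $X_0$.

Otherwise, let $\alpha$ be the evaluation started by the first of these calls. In $r^-$ we can replay $\alpha$ at the second call. The replay does not get stuck, so $\alpha$ is pure by Lemma 1(b). By Lemma 1(c), deleting the first call and $\alpha$ from $\delta$ gives the required derivation of $r^-$.

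Thus the additional disjunct changes neither safety nor termination. As it has no successful derivation, Point (1) follows.

(2) Suppose that $d\wedge g_1$ terminates with depth $M$. Let $\delta$ be a derivation of $r_0$, which is finite by (1). We must show that it has at most $M$ atom steps. If $\delta$ does not complete the call of $K$, it is also a derivation of $r^-$, and we are done. So assume that it completes this call.

All calls in $\delta$ come after the bindings $Y_j=b_{0,j}$. These give a binding arc from every $Y_j$ to every $X_i$. Hence no $X_i$ has the same closure as a $Y_j$. By Lemma 1(a), no evaluation of the closure of a $Y_j$ starts within an evaluation of the closure of an $X_i$.

The goals $b_{0,j}$ consist only of calls of the $X_i$. It follows that the evaluations of the closures of the $Y_j$ are pairwise disjoint, and that they all occur during the call of $K$. In particular, they are complete.

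For $j\geq1$, let $y_j$ be the number of evaluations of the closure of $Y_j$. Let $x_i$ be the largest number of atom steps in a complete evaluation of the closure of $X_i$ in $\delta$, and let $\alpha_i$ be an evaluation attaining it. Such evaluations exist because $b_{0,0}$ calls every $X_i$.

The execution of $b_{0,0}$ and the evaluations of the closures of the $Y_j$ contain at most $F_0(x,y)$ atom steps in total. Let $N$ be the number of other atom steps in $\delta$. Since the system is unsolvable, Lemma 6 gives an $e\geq1$ with $F_e(x,y)\geq F_0(x,y)$.

Take the plan of $\delta$ given by Lemma 4(a), and change it as follows. Replace $h_0$ by $h_e$, relabelling the nodes accordingly. The subtrees for the displayed occurrence of $b_{0,0}$ and for the evaluations of the $Y_j$ are closed trees of conjunctions whose leaves are call nodes. Replace each by the corresponding closed tree for $b_{e,j}$, and give every call of $X_i$ in it the target $\alpha_i$.

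The evaluations of the closures of the $X_i$ are attached to their bindings, so none of them is removed. The term equalities, the aliases, and the left sides of the bindings are unchanged. Hence (P1) and (P2) still hold. No altered node is reachable from any $\alpha_i$ in the control graph, so (P3) holds too.

We have obtained a plan for $r_e$, not necessarily tight, whose unravelling has $N+F_e(x,y)$ step nodes labelled by atoms. Since $r_e$ is safe, Lemma 4(b) gives a derivation with that many atom steps. Therefore the number of atom steps of $\delta$ is at most

$$N+F_0(x,y)\ \le\ N+F_e(x,y)\ \le\ M.$$

(3) Take $x,y$ as in Lemma 6, and let $C[\_]$ be

$$(X_0=\mathit{tick}^{x_0})\wedge\dots\wedge(X_m=\mathit{tick}^{x_m})\wedge\big(K=(Y_1^{y_1}\wedge\dots\wedge Y_n^{y_n})\big)\wedge[\_]$$

Both $C[g_1]$ and $C[g_2]$ fail. The depth of $C[g_1]$ is the maximum of $F_0(x,y)+2x_0$ and the numbers $F_e(x,y)+3x_0$ for $e\geq1$. Since $x_0>0$, each of these is smaller than $F_0(x,y)+3x_0$, which is the depth of $C[g_2]$. So the weak law is false. □
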